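# Suffix Arrays of Packed Strings in O(1) Deterministic Rounds of the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that computes the suffix array and the LCP array in $O(1)$ rounds of the Congested Clique with $n$ nodes. For strings of length $O(n^2)$, the earlier bounds were $O(\log\log n)$ rounds, by Golan and Kraus, and $O(\alpha(n))$ rounds, by Charalampopoulos, Gorbachev, Kociumaka and Pissis.

The algorithm handles every string that fits in $O(n\log n)$ bits per node. Over an integer alphabet of size $\sigma\le\mathrm{poly}(n)$, this allows length $O(n^2\log_\sigma n)$. For length $O(n^2)$ the arrays are stored in order. For longer strings the algorithm chooses which node outputs each entry, and every node can then retrieve any $O(n)$ entries in $O(1)$ rounds.

The same holds in the Massively Parallel Computing model, with any polynomial memory per machine and total memory proportional to the packed input. Local computation is free in both models, and ours is not polynomial time.

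## 1 Introduction

The Congested Clique [LPPP03, Len13] is a network of $n$ nodes that work in synchronous rounds. A round carries one word of $O(\log n)$ bits from each node to each other node. Only rounds are counted.

Golan and Kraus [GK25] showed that string sorting and pattern matching take $O(1)$ rounds in this model. For the suffix array $\mathsf{SA}$ and the longest common prefix array $\mathsf{LCP}$ [MM93] of a string of length $O(n^2)$, they obtained $O(\log\log n)$ rounds. We reduce this to $O(1)$ rounds, deterministically. For small alphabets we also raise the admissible length by up to a logarithmic factor.

**Sorting short substrings (Sections 3 and 4).** The main step sorts all substrings of length about $\sqrt{\log n}$, using $O(1)$ words per position. We cannot afford to send these substrings. Instead, each dyadic block of the text sends one symbol of a codeword of its content, and list decoding recovers the frequent contents. These let us split the positions into small ordered buckets, inside which one word describes a whole substring.

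**Suffix array and LCP array (Section 5).** Once the short substrings are sorted, synchronizing sets reduce the problem to a shorter string. The memory that this frees suffices to finish in $O(1)$ rounds.

**Packed strings (Section 6).** When a word holds many characters, the suffix array is larger than the total communication of $O(1)$ rounds. We partition it into intervals, each of which a single node can generate from a short description.

**The input model.** The string $S$ is over $[0..\sigma)$, where $2\le\sigma\le\mathrm{poly}(n)$, and uses $\lceil\log\sigma\rceil$ bits per character. As in [GK25], the input is an array of words, cut into consecutive pieces of $O(n)$ words, one per node. We assume that $S$ ends with a unique smallest character. Appending one changes the input size by at most a constant factor.

**Relation between Congested Clique and MPC.** In the Massively Parallel Computing (MPC) model, an input of $O(N)$ words is spread over machines with $O(M)$ words each. Here $M=N^\delta$ for a constant $\delta\in(0,1)$. A machine sends and receives $O(M)$ words per round. We use $O(N/M)$ machines, so the total memory is $O(N)$.

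Lenzen's routing [Len13] deterministically delivers $O(n)$ words from and to every node in $O(1)$ rounds. The Congested Clique therefore simulates the case $N=n^2$, $\delta=1/2$ with constant overhead, and we give all proofs in MPC.

### 1.1 Related Work

**Suffix array.** The algorithm of [GK25] follows the difference cover recursion of Kärkkäinen, Sanders and Burkhardt [KSB06], as accelerated by Pace and Tiskin [PT13]. For a string of length $L$, Gilbert et al. [GHSS23] obtained $O(1)$ MPC rounds with $\widetilde O(L^{1+\varepsilon})$ total memory.

The closest work is by Charalampopoulos, Gorbachev, Kociumaka and Pissis [CGKP26]. For every $\delta$, they deterministically achieve $O(1)$ rounds with $O(L\log^*L)$ words, or $O(\alpha(L))$ rounds with $O(L)$ words, where $\alpha$ is the inverse Ackermann function. They ask whether $O(1)$ rounds and $O(L)$ words are possible together, and they identify short substrings as the obstacle. We achieve $O(1)$ rounds with $O(L/\log_\sigma L)$ words.

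**Synchronizing sets.** These sets, and their use for ordering suffixes in periodic regions, are due to Kempa and Kociumaka [KK19]. Using many of them in parallel is due to [CGKP26]. Section 5 is a self-contained version of these ideas. Section 6 starts from the principle behind the sequential algorithms for packed strings in [KK19, KK23]: suffixes are ordered by a short prefix and then by a synchronizing suffix.

**Naming and frequent items.** Naming blocks through their halves goes back to [KMR72], and checking fingerprints through halves appears in [BGSV14]. Recovering several codewords from a mixture of their symbols was studied in [ALRS98]. Codes are also an established tool for finding frequent items [BNS18, LN18].

### 1.2 Our Contribution

The Burrows–Wheeler transform is $\mathsf{BWT}[r]=S[(\mathsf{SA}[r]-1)\bmod |S|]$.

**Theorem 1 (Suffix Array and LCP).** Let $S$ be a packed string of length $O(n^2\log_\sigma n)$, where $\sigma\le\mathrm{poly}(n)$. There is a deterministic $O(1)$-round Congested Clique algorithm with the following guarantees.

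1. For every $r$, one node outputs $(r,\mathsf{SA}[r],\mathsf{LCP}[r])$. The algorithm chooses this node, and each node outputs $O(n\log_\sigma n)$ triples.
2. Any $O(n)$ queries per node to $\mathsf{SA}$, $\mathsf{SA}^{-1}$ and $\mathsf{LCP}$ can then be answered in $O(1)$ rounds. In particular, if $|S|=O(n^2)$, the complete arrays are obtained in order.
3. The string $\mathsf{BWT}$ is stored in order, in packed form.

Theorem 1 is the case $N=n^2$, $\delta=1/2$ of the next result.

**Theorem 2 (MPC).** Fix $\delta\in(0,1)$. Let $S$ be a string over $[0..\sigma)$, with $\sigma\le N^{O(1)}$, packed into $O(N)$ words of $\Theta(\log N)$ bits. There is a deterministic $O(1)$-round algorithm, using $O(N^\delta)$ words per machine and $O(N)$ words in total, after which the following hold.

1. Each triple $(r,\mathsf{SA}[r],\mathsf{LCP}[r])$ is assigned to a machine that can generate it without communication. Each machine is assigned $O(N^\delta\log_\sigma N)$ triples.
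2. Any $O(N)$ queries to $\mathsf{SA}$, $\mathsf{SA}^{-1}$ and $\mathsf{LCP}$ can be answered within the same round and memory bounds.
3. The string $\mathsf{BWT}$ is stored in order, in packed form.

Both theorems rest on the following one.

**Theorem 3 (Short Substrings).** In the setting of Theorem 2, suppose that $|S|=O(N)$. Let $t$ be the largest power of two with $t\le\sqrt{\log N}$. All length-$t$ substrings of $S$ can be sorted deterministically, together with the longest common prefixes of neighbors, within the same round and memory bounds.

All three results use exhaustive local search (in Lemma 8, Algorithm 1 and Lemma 18). These searches respect the memory bounds, but we claim no polynomial bound on their time.

**Remark.** For long strings, item 1 cannot require the usual layout. Form $S$ from $kn$ pieces of length $n$, each consisting of ones and a single zero, followed by the end marker. The first $\lceil |S|/n\rceil=kn+1$ entries of $\mathsf{SA}$ reveal all the zeros, which have $n^{kn}$ possible placements. A node starts with $O(n\log n)$ bits and receives $O(n\log n)$ bits per round. It therefore needs $\Omega(k)-O(1)$ rounds to output these entries.

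## 2 Preliminaries

We write $[i..j)=\{i,\dots,j-1\}$. A procedure is *fast* if it is deterministic and takes $O(1)$ rounds on $O(N/M)$ machines with $O(M)$ words each. Constants may depend on $\delta$ and on the exponent in $\sigma\le N^{O(1)}$. We assume that $N$ is sufficiently large and set $m=\lfloor M^{1/4}\rfloor$.

**Strings.** Positions start at $0$. Beyond its end, $S$ is padded with copies of its end marker. We write $\prec$ for lexicographic order and $\mathrm{lcp}(x,y)$ for the length of the longest common prefix. For positions, $\mathrm{lcp}(i,j)=\mathrm{lcp}(S[i..],S[j..])$. The array $\mathsf{SA}$ lists $[0..|S|)$ in the order of the suffixes. We set $\mathsf{LCP}[r]=\mathrm{lcp}(\mathsf{SA}[r],\mathsf{SA}[r+1])$, with last entry $0$. The smallest period of $Y$ is $\mathrm{per}(Y)$.

**Fact 4.** If $Y$ has periods $\pi,\pi'$ with $\pi+\pi'\le|Y|$, then they predict the same next character: $Y[|Y|-\pi]=Y[|Y|-\pi']$.

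Indeed, both characters equal $Y[|Y|-\pi-\pi']$.

**Routing.** We use the following standard operations; see also [GK25, CGKP26]. Appendix A gives proofs.

**Lemma 5.** The following are fast whenever their input and output occupy $O(N)$ words.

- (a) *Sorting* objects of a common size $O(m)$, or strings of varying lengths $O(m)$.
- (b) *Scanning:* computing prefix sums, under an associative operation, of objects of a common size $O(m)$. This includes adding one vector per machine and announcing the sum.
- (c) *Searching* for the predecessors and successors of $O(1)$-word keys in a table with $O(1)$-word entries.
- (d) *Copying:* replacing each $O(1)$-word object by a prescribed number of numbered copies.
- (e) *Group queries:* given $O(N/m)$ groups of $O(m)$ words, answering queries that each depend on one specified group. Queries and answers have $O(1)$ words.
- (f) *Range minimum queries* on an array.

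By (c) and (d), we can write out, evenly over the machines, any collection of substrings of stored strings whose lengths are $O(m)$ and sum to $O(N)$. To *index* such a collection is to sort it and compute the lcp of neighbors. A scan then gives ranks, equal for equal strings. The lcp of two strings is the minimum of the neighbor values between them, so batches of $O(N)$ lcp queries are fast.

**Definition 6.** An *$\ell$-index* of $S$ is an ordering of its positions in which the strings $S[i..i+\ell)$ are nondecreasing, together with $\min\{\ell,\mathrm{lcp}(i,j)\}$ for all neighbors $i,j$.

An $\ell$-index likewise gives ranks and lcp queries for these strings.

Until Section 6, we assume $|S|=O(N)$ and store the characters unpacked. Each machine holds a consecutive fragment of $S$ and the next $O(m)$ characters.

## 3 Naming Frequent Blocks

Let $t$ be as in Theorem 3, and let $L$ be the least multiple of $t$ with $L\ge|S|+t$. A *block* is an interval $[a2^k..(a+1)2^k)\subseteq[0..L)$ with $1\le2^k\le t$. The *content* of a block $I$ is the substring $S[I]$. There are $O(N)$ blocks, and each has fewer than $2t$ sub-blocks, including itself. We place fragment borders at multiples of $t$, so every block lies in one machine.

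This section proves the following lemma.

**Lemma 7.** There is a fast algorithm that gives $O(1)$-word names to some of the blocks, such that:

1. All blocks of length one, and all sub-blocks of named blocks, are named.
2. Two named blocks have the same name exactly when they have the same content.
3. An explicit dictionary of $O(N/t^2)$ strings gives the content for every name of a block longer than one.
4. For every string $z$, at most $w=12t^4$ unnamed blocks have content $z$.

### 3.1 A List-Decodable Code

Let $\mathcal U$ be the set of strings whose length is one of $2,4,\dots,t$. Then $|\mathcal U|\le N^{ct}$ for a constant $c$. The next lemma is the usual random coding argument [Eli91], with limited independence to save space.

**Lemma 8.** There are $Q=N^{O(1)}$ and functions $F_1,\dots,F_m:\mathcal U\to[0..Q)$ with the following property. For every $(c_1,\dots,c_m)$, fewer than $2m/t^2$ strings $x$ satisfy $F_r(x)=c_r$ for at least $t^2$ indices $r$. All machines can find the same such functions in $O(mt)$ words, without communication.

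*Proof.* Put $K=t^2$ and $\ell=\lceil2m/K\rceil$, so that $2m\le K\ell\le3m$. Let $Q$ be the least power of two above $(N^cm)^2$. Embed the pairs $(r,x)$ injectively in a field of characteristic two that has at least $Q$ elements, each of $O(t\log N)$ bits. Choose a random polynomial of degree below $3m$, and let $F_r(x)$ be the first $\log Q$ bits of its value at $(r,x)$. Any $3m$ of these values are independent and uniform.

A violation consists of a vector $(c_r)$, of $\ell$ distinct strings, and of $K$ agreeing indices for each string. The probability that one exists is at most
$$Q^m\,N^{ct\ell}\,m^{K\ell}\,Q^{-K\ell}\le\left(\frac{N^cm}{\sqrt Q}\right)^{K\ell}<1.$$
A polynomial occupies $O(mt)$ words, and it can be tested in that space by enumerating all vectors and strings. Every machine takes the first polynomial that passes. ∎

### 3.2 Guessing and Verifying Contents

Initially only the blocks of length one are named, each by its character, and the dictionary is empty. Algorithm 1 enlarges the set of named blocks.

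**Algorithm 1: One naming iteration**

*Input:* names satisfying items 1–3 of Lemma 7, with at most $\mu$ unnamed blocks of each content.

1. Each unnamed block $I$ selects its leftmost minimal unnamed sub-block $Z$. Both halves of $Z$ are named. The key of $I$ consists of $|I|$, the offset of $Z$ in $I$, and the names of these halves.
2. Sort the unnamed blocks by key, without moving their contents. Cut the sequence into *chunks* of $m$ blocks, the last possibly shorter.
3. The $r$th block $I$ of a chunk sends $F_r(S[I])$ to the machine of that chunk. The machine computes the list $\Lambda$ of strings in $\mathcal U$ that agree with at least $t^2$ of the received values.
4. The machine chooses a fingerprint function that is injective on $\Lambda$ and sends it to the blocks of the chunk. Each block replies with the fingerprint of its content. The matching member of $\Lambda$, if any, is the block's *guess*. The guess of a previously named block is its content.
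5. Add all lists to the dictionary, and index its strings together with their halves. Use the ranks as fresh names for strings longer than one. Each block learns the names of its guess and of the halves of its guess.
6. A block is *consistent* if it was previously named, or if it has a guess whose halves equal the guesses of its own halves. Name every block all of whose sub-blocks are consistent, using the name of its guess.

**Correctness.** An individual guess may be wrong. However, if all sub-blocks of $I$ are consistent, induction on length shows that all their guesses equal their contents. So items 1 and 2 are preserved, and the dictionary contains every named content longer than one.

**Lemma 9.** After Algorithm 1, at most $4t^4(\mu/m+2)$ unnamed blocks have any given content.

*Proof.* Distinct blocks with the same key are disjoint and contain unnamed blocks $Z$ with the same content. A key thus occurs at most $\mu$ times and meets at most $\mu/m+2$ chunks. Blocks with a given content have fewer than $2t$ possible keys, one for each location of $Z$. They therefore meet at most $2t(\mu/m+2)$ chunks.

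A content that occurs at least $t^2$ times in a chunk belongs to its list, and all those occurrences get correct guesses. Hence at most $2t^3(\mu/m+2)$ blocks with a given content lack a correct guess.

If $I$ remains unnamed, then some sub-block of $I$ lacks a correct guess. Given $S[I]$, there are fewer than $2t$ locations for this sub-block. Each location determines the content of the sub-block, and the sub-block then determines $I$. The bound follows. ∎

**Complexity.** In step 4 we use Karp–Rabin fingerprints [KR87]. Fix the least prime $q>\max\{\sigma,tm^2\}$ and map $x$ to $(|x|,\sum_kx[k]a^k\bmod q)$. Two distinct strings collide for fewer than $t$ values of $a$, so some $a$ is injective on $\Lambda$.

Each block thus sends and receives $O(1)$ words. There are $O(N/m)$ chunks, and by Lemma 8 each list has fewer than $2m/t^2$ strings. The dictionary grows by $O(N/t^2)$ strings of length at most $t$. By Lemma 5, the iteration is fast.

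*Proof of Lemma 7.* Start with $\mu=O(N)$. While $\mu\ge m$, an iteration replaces $\mu$ by at most $12t^4\mu/m$. Since $m/t^4=N^{\Omega(1)}$, we reach $\mu\le m$ in $O(1)$ iterations. One more iteration gives $\mu\le12t^4$. ∎

## 4 Sorting Short Substrings

In this section we prove Theorem 3. Let $x_i=S[i..i+t)$ for $i\in[0..|S|)$. Occurrences of strings are counted at these positions only. We first select splitters among the $x_i$, then use them to form buckets, and finally sort inside the buckets.

### 4.1 Selecting Splitters

Apply Lemma 7. The maximal named blocks, called *phrases*, partition $[0..L)$. For a boundary $p$ between two phrases, let $a_p$ and $b_p$ be the lengths of the phrases to its left and right. An interval is *clean* if it contains no unnamed block.

**Lemma 10.** Let $[i..j)\subseteq[0..L)$ be clean, with $j-i\le t$. Either it lies in one phrase, or there is a boundary $p$ with $0<p-i<2a_p$ and $0<j-p<2b_p$.

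*Proof.* Suppose it does not lie in one phrase. Among the boundaries strictly between $i$ and $j$, let $p$ be divisible by the largest power of two. Assume $j-p\ge2b_p$.

If $2b_p$ divides $p$, then $[p..p+2b_p)$ is a block inside $[i..j)$. It properly contains a phrase, so it is unnamed, a contradiction. Otherwise $p$ is an odd multiple of $b_p$. Then the boundary $p+b_p<j$ is divisible by $2b_p$, contradicting the choice of $p$. The left side is symmetric. ∎

A *record* is a pair of strings $(u,R)$ that stands for $uR$. Position $i$ receives the following records:

- one with $u$ empty and $R$ equal to the part of its phrase that starts at $i$;
- $(S[i..p),\,S[p..p+2b_p))$ for each boundary $p$ with $0<p-i<\min\{2a_p,t\}$.

In both cases $uR$ occurs at $i$. There are at most $3L$ records, since $\sum_pa_p\le L$. They have two properties, for every nonempty string $y$ with $|y|\le t$.

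- **(P1)** If $y$ has a clean occurrence at $i$, then $i$ has a record $(u,R)$ such that $|u|<|y|$ and $y$ is a prefix of $uR$.
- **(P2)** At most $t^2w$ occurrences of $y$ are not clean.

Property (P1) is Lemma 10. For (P2), there are at most $t^2$ choices for the offset and length of an unnamed block within an occurrence. Each choice fixes the content of the block and so accounts for at most $w$ occurrences.

**Storing and arranging records.** We write out a *pool* of strings. For each boundary $p$, it contains $S[p..p+2b_p)$ and the reverse of $S[\max\{0,p-2a_p\}..p)$. It also contains the phrases of length one and all suffixes of dictionary strings. Its total length is $O(L)+O(N/t^2)\cdot t^2=O(N)$. A record then takes $O(1)$ words: the length $|u|$, a pointer to a pool string that begins with the reverse of $u$, and a pointer to $R$.

To *arrange* the records is to make those with equal $u$ consecutive and sorted by $R$. This is fast. Index the pool, and sort the records by $|u|$ and the rank of their first pool string. Equal strings $u$ are now consecutive, so lcp queries between neighbors and a scan number the distinct ones. Sort again by this number and the rank of $R$.

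Arrange the records and mark every $(t^4w)$th one. The *splitters* are the strings $x_i$ for which a record of $i$ is marked. There are at most $3L/(t^4w)$ of them. Let $H$ consist of the empty string and all prefixes of splitters. We can afford to write out and index $H$.

**Lemma 11.** A string $y\notin H$ with $|y|\le t$ has at most $W=t^2w+t^5w=O(t^9)$ occurrences.

*Proof.* Fix a proper prefix $u$ of $y$. The records $(u,R)$ for which $y$ is a prefix of $uR$ are consecutive. None is marked, since $y\notin H$, so there are fewer than $t^4w$ of them. There are at most $t$ choices of $u$. By (P1), $y$ has at most $t^5w$ clean occurrences, and (P2) bounds the others. ∎

### 4.2 Forming Buckets

Let $y_i$ be the longest prefix of $x_i$ that belongs to $H$ and is shorter than $t$. The *stem* of $i$ is $z_i=y_iS[i+|y_i|]$. A *bucket* consists of all positions with a given stem.

A bucket is *full* if its stem has length $t$, in which case all its strings $x_i$ are equal. The stem of any other bucket is not in $H$, so that bucket has at most $W$ positions. No stem is a proper prefix of another, since it would then belong to $H$ and be shorter than $t$. Let $\beta(i)$ be the rank of $z_i$ among the stems. It follows that
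$$\beta(i)<\beta(j)\quad\Longrightarrow\quad x_i\prec x_j\ \text{ and }\ \mathrm{lcp}(i,j)=\mathrm{lcp}(y_i,y_j).\tag{1}$$

**Lemma 12.** There is a fast algorithm that computes, for every $i$, the value $\beta(i)$ and the rank of $y_i$ in $H$.

*Proof.* For each splitter and each way of writing it as $uR$ with $|u|<t$, add a *splitter record* $(u,R)$. This adds $O(t^2)$ pool characters per splitter. Arrange all records again. Each original record $(u,R)$ finds the nearest splitter record with the same $u$ on either side. Two lcp queries then give the longest common prefix of $uR$ with a splitter that begins with $u$, if there is such a splitter.

Let $\hat y_i$ be the longest prefix found by a record of $i$, cut to at most $t-1$ characters. It is empty if none is found. It is known as a prefix of a particular splitter, so a search gives its rank in $H$. Put $\hat z_i=\hat y_iS[i+|\hat y_i|]$.

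Since $H$ is closed under prefixes, $\hat y_i=y_i$ unless $|\hat z_i|<t$ and $\hat z_i\in H$. Call such a position *exceptional*. We detect it by searching a table of the pairs (rank of $y$, character $c$) with $yc\in H$.

At an exceptional position, the occurrence of $\hat z_i$ is not clean. Otherwise the record given by (P1) would have found a prefix of length at least $|\hat z_i|$. By (P2), the number of exceptional positions is therefore at most
$$(|H|-1)\,t^2w\le\frac{3Lt}{t^4w}\,t^2w=\frac{3L}{t}.$$
We write out their strings $x_i$ and index them together with the splitters. The nearest splitters on both sides determine $y_i$.

It remains to sort the stems. Let $\infty$ be a new largest character. The *markers* are the nonempty strings of $H$ and the strings $y\infty$ for $y\in H$. Index them explicitly. For a stem $yc$, search for the least $c^+\ge c$ such that $yc^+$ is a marker. Every nonempty prefix of a marker is a marker, so $yc^+$ is the smallest marker that is at least $yc$. Stems with the same marker have the same $y$. Hence sorting the pairs (rank of $yc^+$, $c$) sorts the stems. ∎

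### 4.3 Sorting Inside the Buckets

We now re-encode the text over a small alphabet. Set $\gamma(i)=0$ if $i\ge|S|-1$ or if the bucket of $i$ is full. Otherwise let $\gamma(i)\in\{1,\dots,W\}$ be the rank of $\beta(i+1)$ in the set
$$\{\beta(j+1):\beta(j)=\beta(i)\}.$$
One sort and one scan compute these values.

*Proof of Theorem 3.* Give position $i$ the key
$$(\beta(i),\gamma(i),\gamma(i+1),\dots,\gamma(i+t-1)),$$
cut after the first $\gamma$-value that is zero. It has $O(\log N+t\log W)=O(\log N)$ bits, so sorting the keys is fast.

Consider $i\ne j$. If $\beta(i)\ne\beta(j)$, then (1) gives their order and lcp. Suppose that $\beta(i)=\beta(j)$. Distinct positions in one bucket have the same first character, so neither is the last position of $S$. If their $\gamma$-values are equal and nonzero, their successors again share a bucket. Therefore, if the first $k$ values of $\gamma$ in the two keys agree and are nonzero, then $i+k$ and $j+k$ share a bucket and $\mathrm{lcp}(i,j)\ge k+1$.

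Suppose the keys first differ at $\gamma(i+k)<\gamma(j+k)$. The shared bucket is then not full, and $\beta(i+k+1)<\beta(j+k+1)$. By (1), we have $S[i..]\prec S[j..]$ and
$$\mathrm{lcp}(i,j)=k+1+\mathrm{lcp}(y_{i+k+1},y_{j+k+1}).$$
If the keys are equal, the two positions either reach a common full bucket or agree for $t$ steps. In both cases $x_i=x_j$.

Thus the keys sort the strings $x_i$. Each pair of neighbors needs $O(1)$ searches and at most one lcp query in $H$, which completes the $t$-index. ∎

## 5 Suffix Array Construction and the LCP Array

This section computes $\mathsf{SA}$ and $\mathsf{LCP}$ explicitly when $|S|=O(N)$.

**Definition 13 ([KK19]).** A set $P\subseteq\{0,\dots,|S|-2\tau\}$ is *$\tau$-synchronizing* if:

- whether $p\in P$ depends only on $S[p..p+2\tau)$;
- for $0\le i\le|S|-3\tau+1$, we have $P\cap[i..i+\tau)=\emptyset$ exactly when $\mathrm{per}(S[i..i+3\tau-1))\le\tau/3$.

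The following weak size bound is enough here. Its proof is in Appendix B.

**Lemma 14.** Suppose $M<|S|=O(N)$. There is a fast algorithm that computes, for all powers of two $4\le\tau\le m^{1/25}$, a $\tau$-synchronizing set $P_\tau$ of size $O(|S|\log^2\tau/\tau)$.

### 5.1 Reducing to a Shorter String

Fix a $\tau$-synchronizing set $P$, with $\tau\ge4$. For $p\in P$, put $e=p+2\tau-1$. Call $p$ *rising* if $S[p..e)$ has a period $\pi\le\tau/3$ and $S[e]>S[e-\pi]$. By Fact 4, the choice of $\pi$ does not matter. We store $P$ as a sorted list with these bits.

A position $i$ is *inner* if $i+4\tau\le|S|$. Distinct positions with equal length-$4\tau$ prefixes are both inner, because the end marker is unique. For inner $i$, let $s(i)$ be the least element of $P$ above $i$, and let $d(i)=s(i)-i$. Define
$$J(i)=\begin{cases}(1,-d(i))&\text{if } d(i)>\tau\text{ and } s(i)\text{ is rising},\\(0,d(i))&\text{otherwise.}\end{cases}$$
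For other positions, $J(i)$ and everything that depends on $s(i)$ take a dummy value.

**Lemma 15.** The position $s(i)$ exists for every inner $i$. Moreover, let $i\ne j$ satisfy $\mathrm{lcp}(i,j)\ge4\tau$.

1. If $J(i)=J(j)$, then $S[i..s(i))=S[j..s(j))$.
2. If $J(i)<J(j)$, then $S[i..]\prec S[j..]$ and $\mathrm{lcp}(i,j)=\min\{d(i),d(j)\}+2\tau-1$.

*Proof.* Let $\pi=\mathrm{per}(S[i+1..i+3\tau))$. If $\pi>\tau/3$, then Definition 13 shows that $d(i)\le\tau$ and that $S[i..i+3\tau)$ determines $d(i)$. So $J(i)=J(j)$ and item 1 holds.

Otherwise let $e\ge i+3\tau$ be the first position with $S[e]\ne S[e-\pi]$. The unique end marker ensures $e<|S|$. By Definition 13, $P$ has no element in $\{i+1,\dots,e-2\tau\}$. By Fact 4, the string of length $3\tau-1$ that ends at $e$ has no period of at most $\tau/3$. Hence $e-2\tau+1\in P$, so $s(i)=e-2\tau+1$ and $d(i)>\tau$.

Thus suffix $i$ leaves the period at offset $d(i)+2\tau-1$. It leaves with a larger character than predicted exactly when $s(i)$ is rising. Suffix $j$ follows the same period from the same prefix. Among such suffixes, those that leave with a smaller character come first, earliest departure first. Those that leave with a larger character follow, latest departure first. This is the order of $J$.

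The two suffixes agree before the earlier departure, which gives item 1. If their values of $J$ differ, they disagree at that departure, which gives item 2. ∎

Let $\rho(p)$ be the rank of $S[p..]$ among the suffixes that start in $P$. By Lemma 15, the suffixes of $S$ are ordered by the distinct keys
$$\kappa(i)=\bigl(S[i..i+4\tau),\ J(i),\ \rho(s(i))\bigr).\tag{2}$$

**Lemma 16.** Suppose $|P|=O(N)$. Suppose also that we have a $4\tau$-index of $S$, or that $S$ is packed and $4\tau$ characters fit in $O(1)$ words. There is a fast construction of a string $S'$ of length $|P|+1$ over an alphabet of size $O(N)$. Given the suffix array and LCP array of $S'$, it is fast to compute $\rho$ and to answer $O(N)$ lcp queries in $S$.

*Proof.* Under either assumption, length-$4\tau$ substrings have order-preserving names of $O(1)$ words and support lcp queries. A search in $P$ gives $s(i)$ and $J(i)$.

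Let $P=\{p_0<p_1<\cdots\}$. Define $S'[k]$ as the rank of $(S[p_k..p_k+4\tau),J(p_k))$ among these pairs, and append an end marker. If $S'[k]=S'[k']$ with $k\ne k'$, then by Lemma 15 both successors exist and $S[p_k..p_{k+1})=S[p_{k'}..p_{k'+1})$. If the two characters differ, their order is that of the suffixes at $p_k$ and $p_{k'}$. So the suffix array of $S'$ gives $\rho$. Furthermore, if $\lambda=\mathrm{lcp}(S'[k..],S'[k'..])$, then
$$\mathrm{lcp}(p_k,p_{k'})=p_{k+\lambda}-p_k+\mathrm{lcp}(p_{k+\lambda},p_{k'+\lambda}).\tag{3}$$

Consider a query $i\ne j$. If their length-$4\tau$ prefixes differ, the assumption answers it. If only their values of $J$ differ, Lemma 15 answers it. Otherwise the answer is $d(i)+\mathrm{lcp}(s(i),s(j))$, and (3) reduces this to one of the first two cases. ∎

### 5.2 Using the Freed Memory

The next lemma is a form of the multi-scale keys of [CGKP26].

**Lemma 17.** Let $32\le\ell\le m^{1/25}$ be a power of two. If $|S|>M$ and $|S|\log^3\ell=O(N)$, there is a fast algorithm that builds an $\ell$-index.

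*Proof.* For each $\tau=4,8,\dots,\ell/8$, take $P_\tau$ from Lemma 14 and write out the strings $S[p..p+8\tau)$ for $p\in P_\tau$. Their total length is $O(|S|\log^3\ell)$, so we can index them all. The key of position $i$ starts with $S[i..i+16)$. For each $\tau$ in increasing order, it continues with $J_\tau(i)$ and the rank of $S[s_\tau(i)..s_\tau(i)+8\tau)$. The keys take $O(|S|\log\ell)$ words, and we sort them.

By Lemma 15 and induction, two positions whose keys agree before scale $\tau$ have lcp at least $4\tau$. If the keys also agree at scale $\tau$, the lcp is at least $8\tau$. Equal keys therefore imply lcp at least $\ell$. For unequal keys, the first difference gives the suffix order. It also gives the lcp: directly from the first 16 characters, from Lemma 15, or as $d_\tau(i)$ plus one lcp query on the indexed strings. ∎

**The recursion.** If the current string has length at most $M$, one machine solves the problem. Otherwise we build an $\ell$-index, apply Lemmas 14 and 16 with $\tau=\ell/4$, and recurse on $S'$. Sorting the keys (2), with ranks as their first components, gives the suffix array. Lemma 16 then gives the LCP array.

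We choose $\ell$ as follows.

| Level | Index built by | $\ell$ | Length of the next string |
|---|---|---|---|
| first | Theorem 3 | $t=\Theta(\sqrt{\log N})$ | at most $N/\log^{1/3}N$ |
| second | Lemma 17 | $2^{\lfloor\log^{1/9}N\rfloor}$ | at most $N/\log^3N$ |
| later | Lemma 17 | largest power of two $\le m^{1/25}$ | shorter by a factor $N^{\Omega(1)}$ |

**Complexity.** The last column follows from Lemma 14, and each length meets the hypothesis of Lemma 17 at the next level. There are $O(1)$ levels and each is fast. Hence there is a fast algorithm for $\mathsf{SA}$ and $\mathsf{LCP}$ when $|S|=O(N)$. Sorting and searching give $\mathsf{SA}^{-1}$, $\mathsf{BWT}$ and the answers to queries. This proves Theorem 2 for such strings.

## 6 Packed Strings

Now let $|S|=O(N\log_\sigma N)$. We may assume $\sigma\ge3$. Set $\tau=\lfloor(\log_\sigma m)/5\rfloor$. If $\tau<4$ or $|S|\le N$, then $|S|=O(N)$, so we unpack $S$ and use Section 5. Otherwise $\tau=\Theta(\log_\sigma N)$, any $O(\tau)$ characters fit in $O(1)$ words, and
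$$|S|/\tau=O(N),\qquad(2\tau+1)\sigma^{4\tau}\le\sigma^{5\tau}\le m.\tag{4}$$

### 6.1 Sorting the Synchronizing Suffixes

Here we cannot afford the logarithmic loss in Lemma 14. We use the theorem of Kempa and Kociumaka [KK19] that, for every string $S$ and integer $1\le\tau\le|S|/2$, there exists a $\tau$-synchronizing set of size $O(|S|/\tau)$.

**Lemma 18.** There is a fast algorithm that computes a $\tau$-synchronizing set $P$ of size $O(N)$.

*Proof.* Count the occurrences in $S$ of every string of length $2\tau$ or $3\tau-1$. By (4), this amounts to adding one vector of $O(m)$ words per machine.

Call a set $\mathcal A$ of length-$2\tau$ strings *feasible* if every occurring string $Y$ of length $3\tau-1$ satisfies the following: $Y$ has no substring in $\mathcal A$ exactly when $\mathrm{per}(Y)\le\tau/3$. The synchronizing sets are precisely the sets of occurrences of feasible sets.

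By exhaustive search in $O(m)$ words, each machine finds the first feasible $\mathcal A$ with the fewest occurrences. By the cited theorem and (4), it has $O(N)$ occurrences. Each run of $\tau$ positions identifies its members of $P$, and their rising bits, from $O(1)$ words of text. Copying these words once per member produces the list $P$. ∎

Lemma 16 gives a string $S'$ of length $O(N)$, to which we apply Section 5. This string may have length $\Theta(N)$ and a polynomial alphabet even when $S$ is binary, so Theorem 3 is used here too. We obtain $\rho$ and fast batches of $O(N)$ lcp queries in $S$.

### 6.2 Partitioning the Suffix Array

There are too many keys (2) to sort them individually, so we handle up to $\tau$ positions at a time.

**Items.** For inner $i$, put $a(i)=\lfloor(d(i)-1)/\tau\rfloor$. The *label* of $i$ is $(0,a(i))$ if $J(i)=(0,d(i))$, and $(1,-a(i))$ otherwise. A smaller label implies a smaller value of $J$, and each label covers at most $\tau$ values of $J$.

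An *item* consists of all inner positions with the same $s(i)$ and $a(i)$. It is an interval of at most $\tau$ positions with a common label. We call $s(i)$ its *anchor*. There are at most $|P|+|S|/\tau=O(N)$ items, and copying creates them from the gaps of $P$.

An item stores its endpoints, its label, its anchor $p$ and $\rho(p)$. It also stores the text from one character before it (cyclically) to $4\tau$ characters after it. These $O(1)$ words determine $\kappa(i)$ and the preceding character for all its positions.

**Groups.** Sort the items by label and then by $\rho$. For neighbors with the same label, store the lcp of their anchors. Cut the sequence into *groups* of $m$ items, the last possibly shorter, and give $O(M/m)$ groups to each machine.

**Cells.** Let $G$ be a group with smallest label $\lambda$ and largest label $\lambda'$. For each string $X$ of length $4\tau$, partition the positions of $G$ that have prefix $X$ into *cells*:

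- those with labels strictly between $\lambda$ and $\lambda'$ form one cell;
- those with label $\lambda$ or $\lambda'$ form one cell for each value of $J$.

Empty cells are dropped. By (4), a group has at most $m$ cells. The fewer than $4\tau$ positions that are not inner form one additional group, in which each is an item and a cell by itself. There are $O(N)$ cells in total.

**Lemma 19.** Every cell occupies an interval of $\mathsf{SA}$. The data of its group determine the order of its positions and the lcp of any two of them.

*Proof.* This is clear for singletons. Every item whose label is strictly between $\lambda$ and $\lambda'$ belongs to $G$. A cell of the first kind therefore consists of *all* positions of $S$ with prefix $X$ whose value of $J$ lies in a certain range.

Among the items with a fixed label, $G$ contains exactly those whose value of $\rho$ lies in some interval. A cell of the second kind therefore consists of *all* positions with prefix $X$, a fixed value of $J$, and $\rho(s(i))$ in that interval. Both kinds are intervals in the order (2), and the group knows their keys.

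Two positions $i,j$ of a cell have the same length-$4\tau$ prefix. If their values of $J$ differ, Lemma 15 gives their lcp. Otherwise it equals $d(i)+\mathrm{lcp}(s(i),s(j))$. In that case their items have the same label, so all items between them lie in $G$ and are sorted by anchor suffix. The last term is then the minimum of the stored lcp values between the two items. ∎

*Proof of Theorem 2.* Each machine processes its groups one at a time, in $O(m\tau)=O(M)$ words of workspace. For every cell it reports the size, the first and last positions in suffix order, and the smallest key.

Sort these $O(N)$ reports by key. By Lemma 19, prefix sums of the sizes give the index of $\mathsf{SA}$ at which each cell starts. One lcp query per cell compares its last position with the first position of the next cell. Return both numbers to the group, which still occupies $O(m)$ words.

By Lemma 19, a group can now generate $(r,\mathsf{SA}[r],\mathsf{LCP}[r])$ for all its positions. Each machine is responsible for $O(M\tau)$ positions. This proves item 1.

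A query for $\mathsf{SA}[r]$ or $\mathsf{LCP}[r]$ finds its group by searching the starting indices of the cells. A query for $\mathsf{SA}^{-1}[i]$ finds it by searching the left endpoints of the items. Lemma 5(e) then proves item 2.

Finally, each cell determines an interval of $\mathsf{BWT}$. Cut it at the word boundaries of the packed output. A group has at most $m\tau$ characters in at most $m$ cells, so it produces $O(m)$ pieces of $O(1)$ words each. Sort the pieces by destination word and combine them with a scan. This proves item 3. ∎

## References

- [ALRS98] S. Ar, R. J. Lipton, R. Rubinfeld, M. Sudan. Reconstructing algebraic functions from mixed data. *SIAM J. Comput.*, 1998.
- [BCFM00] A. Z. Broder, M. Charikar, A. M. Frieze, M. Mitzenmacher. Min-wise independent permutations. *J. Comput. Syst. Sci.*, 2000.
- [BGSV14] P. Bille, I. L. Gørtz, B. Sach, H. W. Vildhøj. Time-space trade-offs for longest common extensions. *J. Discrete Algorithms*, 2014.
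- [BNS18] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
- [CGKP26] P. Charalampopoulos, E. Gorbachev, T. Kociumaka, S. P. Pissis. Stringology in MPC: Suffix array and applications in O(1) rounds. arXiv:2612.36423, 2026.
- [Eli91] P. Elias. Error-correcting codes for list decoding. *IEEE Trans. Inf. Theory*, 1991.
- [GHSS23] J. Gilbert, M. Hajiaghayi, H. Saleh, S. Seddighin. Location-sensitive string problems in MPC. *SPAA*, 2023.
- [GK25] S. Golan, M. Kraus. String problems in the Congested Clique model. *CPM*, 2025. arXiv:2504.08376.
- [Goo99] M. T. Goodrich. Communication-efficient parallel sorting. *SIAM J. Comput.*, 1999.
- [KK19] D. Kempa, T. Kociumaka. String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. *STOC*, 2019.
- [KK23] D. Kempa, T. Kociumaka. Breaking the O(n)-barrier in the construction of compressed suffix arrays and suffix trees. *SODA*, 2023.
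- [KMR72] R. M. Karp, R. E. Miller, A. L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. *STOC*, 1972.
- [KR87] R. M. Karp, M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.
- [KSB06] J. Kärkkäinen, P. Sanders, S. Burkhardt. Linear work suffix array construction. *J. ACM*, 2006.
- [Len13] C. Lenzen. Optimal deterministic routing and sorting on the congested clique. *PODC*, 2013.
- [LN18] Y. Li, V. Nakos. Deterministic heavy hitters with sublinear query time. *APPROX/RANDOM*, 2018.
- [LPPP03] Z. Lotker, E. Pavlov, B. Patt-Shamir, D. Peleg. MST construction in O(log log n) communication rounds. *SPAA*, 2003.
- [MM93] U. Manber, G. Myers. Suffix arrays: A new method for on-line string searches. *SIAM J. Comput.*, 1993.
- [PT13] M. F. Pace, A. Tiskin. Parallel suffix array construction by accelerated sampling. arXiv:1302.5851, 2013.

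## A Sorting and Answering Queries

*Proof of Lemma 5.* Goodrich [Goo99] deterministically sorts $k$ items, with $\Theta(h)$ items per machine, in $O(\log k/\log(h+1))$ rounds. Treating an object as one item gives (a) for objects of a common size. A tree of degree $m$ over the machines has constant depth and gives (b).

For (c), sort the queries together with the table and scan. For (d), compute prefix sums of the multiplicities, and let each output index search for its object.

For (e), sort the queries by group and cut those of each group into batches of $m$, with at most one smaller batch. There are $O(N/m)$ batches. Each fetches its group word by word, using (c) and (d), and answers locally.

For (f), build a tree of minima of degree $m$ over the array. It has constant depth. A range splits into $O(1)$ ranges of siblings, each of which is a group query.

It remains to sort strings of varying lengths. Break ties by identifiers. Classify the strings by their length rounded up to a power of two $s$, and sort each of the $O(\log m)$ classes on its own machines. In class $s$, mark every $\lceil m^2/s\rceil$th string. There are $O(N/m^2)$ marked strings.

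Give each class $s$ a copy of all marked strings, cut to at most $s+1$ characters. This takes $O(N/m)$ words in total and preserves comparisons with the members of the class. By sorting and scanning, each string learns how many marked strings precede it. The strings with a given count occupy $O(m^2)$ words per class, hence $O(m^2\log m)=O(M)$ words in all. Assign these sets to machines by prefix sums and sort them locally. ∎

## B Constructing Synchronizing Sets

We use the selection rule of [KK19] with a small hash family, analyzed as in min-wise hashing with limited independence [BCFM00].

*Proof of Lemma 14.* For $0\le j\le|S|-\tau$, put $X_j=S[j..j+\tau)$. Call $j$ *plain* if $\mathrm{per}(X_j)>\tau/3$. Given a function $h$ on strings, put $p$ in $P$ if the minimum of $h(X_j)$ over the plain $j\in\{p,\dots,p+\tau\}$ is attained at a plain endpoint of this range. Membership depends only on $S[p..p+2\tau)$.

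**Density.** If $[i..i+2\tau)$ contains no plain position, then $P\cap[i..i+\tau)$ is empty. Otherwise take a plain $j$ in that range with minimum $h(X_j)$. Whichever of $j$ and $j-\tau$ lies in $[i..i+\tau)$ belongs to $P$.

Moreover, $[i..i+2\tau)$ has no plain position exactly when $\mathrm{per}(S[i..i+3\tau-1))\le\tau/3$. One direction is immediate. For the other, if the smallest period of $X_i$ is at most $\tau/3$ and first breaks at $e$, then $e-\tau+1$ is plain by Fact 4. So $P$ is synchronizing for every $h$.

**Size.** Fix a prime $q=\Theta(m^{1/5})$ and write each character as $O(1)$ digits in base $q$. Let $\varphi_a(X)$ be the value at $a\in\mathbb F_q$ of the polynomial whose coefficients are the digits of $X$. Set $h=g\circ\varphi_a$, where $a$ and a polynomial $g$ of degree at most two over $\mathbb F_q$ are uniformly random.

Cut the positions into segments of length $\tau$. Two occurrences of a string $X_j$ with $j$ plain are more than $\tau/3$ apart, so a segment has at most three of them. Suppose a plain $j$ has $k\ge3$ later plain positions in its segment. They carry $r\ge(k-2)/3$ distinct strings other than $X_j$. With probability $1-O(\tau^3/q)=1-O(1/\tau)$, the function $\varphi_a$ is injective on these strings together with $X_j$.

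Condition on such an $a$ and on $h(X_j)=v\ge1$. The other $r$ hash values are uniform and pairwise independent. By Chebyshev's inequality, none is below $v$ with probability at most $\min\{1,q/(rv)\}$. Averaging over $v$, and adding $1/q$ for $v=0$, gives $O(\log(r+1)/r)$.

Thus $j$ attains the minimum as a left endpoint with probability $O(\log\tau/(k+1))$. This bound is trivial for $k<3$. Summing over $k$ gives $O(\log^2\tau)$ per segment, and right endpoints are symmetric. Hence $\mathbb E|P|=O(|S|\log^2\tau/\tau)$.

**Complexity.** There are $q^4$ choices of $(a,g)$ and $O(\log m)$ values of $\tau$, so $O(m)$ combinations. For each one, every machine counts the selected positions in its fragment. Add these vectors by Lemma 5(b), and for each $\tau$ take the first choice with the smallest total. This total is at most the expectation. Each position records its memberships and rising bits in $O(1)$ words. Copying and sorting then produce the lists $P_\tau$, whose total size is $O(|S|)$. ∎
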